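# When small jumps slow down invariant density estimation: minimax rates for ergodic jump diffusions with coefficients of finite smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary, uniformly elliptic jump diffusion in dimension $d\ge3$, with confining drift and exponentially integrable jumps, is observed continuously on $[0,T]$. Its drift and jump coefficients have $p\ge1$ bounded derivatives, and its diffusion coefficient has $p+1$. Its Lévy density is $O(|z|^{-d-\alpha})$, with matching bounds on $p-1$ derivatives. We determine, up to logarithms, the minimax rate for estimating the invariant density at a point over every anisotropic Hölder class. If $r$ of the Hölder exponents are below $p+1$, the jumps make the rate polynomially slower exactly when $(\alpha-1)(r+p-1)>p+1$. For isotropic classes in this regime we obtain the exact order. Kernel estimators with deterministic bandwidths are polynomially suboptimal as soon as $\alpha>1$ and $r\ge3$. An estimator built from the observed jumps attains the rate up to logarithms, using $p$ but neither $\alpha$ nor the Hölder exponents.

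## 1 Introduction

We study the estimation of the invariant density $\mu$ of the solution of

$$X_t=X_0+\int_0^tb(X_s)ds+\int_0^ta(X_s)dW_s+\int_0^t\int_{\mathbb R^d\setminus\{0\}}\gamma(X_{s-})z\,\tilde N(ds,dz)\tag{1}$$

from the record $X^T=(X_t)_{0\le t\le T}$. Here $W$ is a Brownian motion, and $\tilde N$ is a compensated Poisson measure whose Lévy density $F$ is at most a multiple of $|z|^{-d-\alpha}$, with $\alpha\in(0,2)$.

For continuous diffusions, Dalalyan and Reiß [8] and Strauch [18] showed that kernel estimators converge faster than they do for independent data. Amorino and Gloter [1, 2] obtained the same rate for (1) when $d\ge3$, under assumptions placed directly on the coefficients, and asked whether it is optimal. For Hölder exponents $\beta_1\le\dots\le\beta_d$, Amorino [3] improved the squared risk to $T^{-2/(2+\sum_{i\ge3}1/\beta_i)}$, up to a logarithm. Amorino and Gloter [4] settled the logarithm for continuous diffusions with sufficiently smooth densities. Dimensions one and two are treated in [5], and the sup-norm in [10]. For $d\ge3$, the index $\alpha$ appears in none of these rates.

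The lower bound of [3] allows all Lipschitz drifts, with no common Lipschitz constant. The constants in the upper bound depend on the coefficients, and their uniformity is left open there. We fix the constants in the assumptions and prove both bounds on the same class. The rate then depends on the jumps.

The simplest case is the following. Let $b$ and $\gamma$ be Lipschitz, let $a$ have two bounded derivatives, and impose no condition on $\mu$. Up to logarithms, the squared risks are these.

| | minimax risk | best kernel estimator |
|---|---|---|
| no jumps, or $\alpha\le1$ | $T^{-4/(d+2)}$ | $T^{-4/(d+2)}$ |
| $1<\alpha\le1+2/d$ | $T^{-4/(d+2)}$ | $T^{-2(3-\alpha)/(d+4-2\alpha)}$ |
| $1+2/d<\alpha<2$ | $T^{-2(3-\alpha)/(d+2-\alpha)}$ | $T^{-2(3-\alpha)/(d+4-2\alpha)}$ |

In the last row the minimax order is exact. Theorem 1 gives the rate for every integer smoothness of the coefficients and every anisotropic class. If $a$ is only Lipschitz, as in [1, 2], the minimax risk without a condition on $\mu$ is, up to logarithms,

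$$T^{-4/(d+2)}+T^{-2(3-\alpha)/(d+2-\alpha)}+T^{-2/(d-2)}.\tag{2}$$

The jump term dominates for $\alpha$ close to $2$ in every dimension $d\ge3$.

The mechanism is that jumps of size $\ell$ carry a compensator of size $\ell^{1-\alpha}$. Below the scale $\ell$, it acts as a drift that is much larger than $b$ when $\alpha>1$, so it makes $\mu$ rougher. The same jumps also reveal this drift more precisely than the Brownian motion does. The rate balances the two effects.

Our lower bounds start from the device of [1, 3, 9], which prescribes a density and solves for the drift. We solve for the jump coefficient instead. Jacod and Reiß [12] found a related effect of infinite-variation jumps in a different problem, volatility estimation. The estimator uses the identity $\mu(\mathcal Af)=0$ for the generator $\mathcal A$, as zero-variance Monte Carlo does [6]. We also use the Kipnis–Varadhan variance bound [14], medians of independent estimates [16], and thresholding of tensor-product expansions [17].

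Section 2 gives the assumptions, Section 3 the estimator and Section 4 the results. Sections 5 to 7 contain the proofs. Four lemmas are proved in the Appendix.

## 2 Model assumptions

We write $C^\theta$ for the bounded Hölder spaces, with $C^\theta=W^{\theta,\infty}$ for integer $\theta$. For $\theta\ge1$ the norm dominates the supremum and the Lipschitz constant. Matrices carry the operator norm. Put $c=aa^\top$ and $Rf(x,y)=f(x+y)-f(x)-y\cdot\nabla f(x)$. We allow the jump intensity to depend on the state and consider the generator

$$\mathcal Af(x)=\tfrac12c(x):D^2f(x)+b(x)\cdot\nabla f(x)+\int Rf(x,\gamma(x)z)\,k(x,z)F(z)\,dz .$$

Equation (1) is the case $k\equiv1$. Fix $d\ge3$, an integer $p\ge1$, $q\in\{p,p+1\}$, $\alpha\in(0,2)$ and $K\ge1$.

**A1 (Coefficients).** The functions $b$, $\gamma$ and $k(\cdot,z)$ have $C^p$ norm at most $K$, and $a$ has $C^q$ norm at most $K$. Moreover $|a^{-1}|,|\gamma^{-1}|\le K$ and $k\ge1/K$.

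**A2 (Drift condition).** $x\cdot b(x)\le-|x|/K$ for $|x|\ge K$.

**A3 (Jumps).** $\int|z|^2e^{|z|/K}F(z)dz\le K$, and $|D_z^n(kF)|\le K|z|^{-d-\alpha-n}$ for $0\le n\le p-1$.

For $p=q=1$ and $k\equiv1$, these are the assumptions of [1, 2] with uniform constants. We do not need their conditions on the support of $F$ and on cancellation at $\alpha=1$. In particular $F=0$ is allowed. The martingale problem for $\mathcal A$ is well posed [19]. By Lemma 2 below there is a unique invariant density $\mu$, and we take $X$ stationary.

**Definition 1.** Let $0<\beta_1\le\dots\le\beta_d$ and $\mathcal L_i>0$, and let $\lfloor\beta_i\rfloor$ be the largest integer strictly below $\beta_i$. A function $g$ belongs to $\mathcal H_d(\beta,\mathcal L)$ if, for each $i$, the derivatives $\partial_i^ng$ with $0\le n\le\lfloor\beta_i\rfloor$ are bounded by $\mathcal L_i$, and the last of them is $(\beta_i-\lfloor\beta_i\rfloor)$-Hölder in $x_i$ with constant $\mathcal L_i$.

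Let $\Sigma_q$ be the set of models satisfying A1–A3 with $\mu\in\mathcal H_d(\beta,\mathcal L)$. For a fixed point $x_0$, the minimax risk over a set $\Sigma$ of models is

$$\mathcal R_T(\Sigma)=\inf_{\tilde\mu}\sup_{\Sigma}\mathbb E\,|\tilde\mu(X^T)-\mu(x_0)|^2 .$$

Throughout, $T$ is large, and constants $C$ depend only on $x_0$ and the parameters of the class.

## 3 Construction of the estimator

For the upper bounds we take $x_0=0$ to lighten the notation.

Let $\phi$ be an even Schwartz function on $\mathbb R$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\varphi_0=\phi$ and $\varphi_n=2^n\phi(2^n\cdot)-2^{n-1}\phi(2^{n-1}\cdot)$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on $\{|y|\le1/2\}$ and supported in $\{|y|\le1\}$. Put $\chi_\ell=\chi(\cdot/\ell)$ and $\zeta=\chi_2$. For $j\in\mathbb N_0^d$, define

$$\psi_j(x)=\prod_i\varphi_{j_i}(x_i),\qquad\theta_j=\mu(\zeta\psi_j),\qquad\lambda_i=2^{j_i},\qquad\lambda=\max_i\lambda_i .$$

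We estimate $\mu(0)$ by summing estimates of the $\theta_j$. Let $N_j=\prod_i\lambda_i$, and let $N_j'$ be the same product without its two largest factors. Thus $\lambda^{-2}N_j\le N_j'$.

**Lemma 1.** *Under A1–A3, the following are given almost surely by measurable functions of $X^T$ that do not depend on the model: $D^nc(X_t)$ for $n<p$ and all $t$, and $D^pc(X_{t-})$ for almost every $t$ and at all jump times.*

Suppose $\lambda\ge2$ and choose a coordinate $e$ with $\lambda_e=\lambda$. Write $\partial=\partial_e^{p-1}$ and $f^\sharp=(-1)^{p-1}\partial f$. Both operations are the identity when $p=1$. For a positive definite matrix $A$, define the Schwartz function $u^A$, by division in Fourier space, as the solution of

$$\tfrac12A:D^2(u^A)^\sharp=\psi_j .$$

Set $U(x)=\zeta(x)u^{c(x)}(x)$, and let $v$ be the vector field with $v_i=\sum_l\partial_lc_{il}$. With $\delta=\exp(-\log^2T)$ and $\ell\ge\delta$, put

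$$\hat\theta_j^{\rm ker}=\frac1T\int_0^T(\zeta\psi_j)(X_t)dt,\qquad\hat\theta_j^0=\frac1{2T}\int_0^T(\partial v\cdot\nabla U)(X_t)dt,$$

$$Z_j^\ell=-\frac1T\sum_{t\le T}(\chi_\ell-\chi_\delta)(\Delta X_t)\,RU^\sharp(X_{t-},\Delta X_t),\qquad\hat\theta_j^\ell=\hat\theta_j^0+Z_j^\ell .$$

By Lemma 1 these are statistics. The first is the usual kernel estimator, and it is the only one used when $\lambda=1$. The term $\hat\theta_j^0$ estimates the part of $\theta_j$ produced by the diffusion matrix. The term $Z_j^\ell$ estimates the part produced by jumps smaller than $\ell$.

## 4 Main results

### 4.1 Convergence rates

The Lévy density enters the bounds through

$$M(\ell)=\ell+\int\min(|z|^2,\ell|z|)F(z)dz,\qquad0<\ell\le1 .$$

By A3, $M(\ell)$ is at most $C\ell$ if $\alpha<1$, $C\ell\log(2/\ell)$ if $\alpha=1$, and $C\ell^{2-\alpha}$ if $\alpha>1$. The next three lemmas hold under A1–A3, with uniform constants.

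**Lemma 2.** *There is a unique invariant law. Its density $\mu$ is bounded, and it is bounded below by a positive constant on each ball. The $\beta$-mixing coefficient of $X$ at lag $t$ is at most $Ce^{-t/C}$. For $\varrho>0$, the operator $\varrho-\mathcal A$ maps $C^{5/2}$ onto $C^{1/2}$.*

**Lemma 3.** *If $f$ is bounded, measurable and supported in $\{|x|\le3\}$, then*
$$\operatorname{Var}\Big(\frac1T\int_0^Tf(X_t)dt\Big)\le\frac CT\|f\mu\|_{H^{-1}}^2 .$$

**Lemma 4.** *Let $\Delta_\lambda$ be the isotropic Littlewood–Paley projection at frequency $\lambda\ge2$. Then*
$$\|\Delta_\lambda\mu\|_\infty\le C\big(\lambda^{-q}+\lambda^{-p}M(1/\lambda)\big).$$
*In particular $\|\mu\|_{C^{p-1}}\le C$, the derivative $D^{p-1}\mu$ has modulus of continuity $Ct\log(1/t)$, and $\|\mu\|_{C^p}\le C$ if $q=p+1$. Moreover, the mean of $|D^p\mu|^2$ over any cube of side $t\le1/2$ is at most $C\log^2(1/t)$.*

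So $\mu$ always has smoothness $\nu=\min(q,p+2-\alpha)$, up to a logarithm. Put $\ell_0=1/(4K^2)$, and write $\|Y\|_{\mathbb P}=(\mathbb EY^2)^{1/2}$.

**Proposition 1.** *Assume A1–A3, $\lambda\le T^2$ and $\delta\le\ell\le\ell_0$.*

*(a) For $*\in\{{\rm ker},0,\ell\}$ we have $\|\hat\theta_j^*-\theta_j\|_{\mathbb P}\le C(\log T)^2\tau_j^*$, where $\tau_j^{\rm ker}=(N_j'/T)^{1/2}$ and*
$$\tau_j^0=\lambda^{-p}M(1/\lambda)+\lambda^{-p}\tau_j^{\rm ker},\qquad\tau_j^\ell=\lambda^{-p-1}\frac{M(\ell)}\ell+\big(M(\ell)^{1/2}+\lambda^{-p}\big)\tau_j^{\rm ker}.$$

*(b) If $q=p+1$, then with $\sigma_j^2=N_j/(T\lambda^2)$,*
$$\|\hat\theta_j^{\rm ker}-\theta_j\|_{\mathbb P}\le C\sigma_j,\qquad\|Z_j^\ell-\theta_j\|_{\mathbb P}\le C\Big(\lambda^{-p-1}\frac{M(\ell)}\ell+M(\ell)^{1/2}\sigma_j\Big).$$

To state the rate, put

$$S(s)=\sum_{i\ge3}\min(s,1/\beta_i),\qquad\kappa_0=2+S\Big(\frac1{p+1}\Big),\qquad r=\#\{i:\beta_i<p+1\}.$$

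If $\alpha\le1$, let $\kappa=\kappa_0$. If $\alpha>1$, let

$$\Gamma(s)=2+S(s)-\frac{2-\alpha}{\alpha-1}\big((p+1)s-1\big),\qquad\kappa=\max\Big\{\Gamma(s):\frac1{p+1}\le s\le\frac1{p+2-\alpha}\Big\}.\tag{3}$$

**Theorem 1.** *Let $d\ge3$, $p\ge1$, $\alpha\in(0,2)$, and let $\beta,\mathcal L$ be arbitrary. If $K$ is large enough, then*
$$C^{-1}T^{-2/\kappa}\le\mathcal R_T(\Sigma_{p+1})\le C(\log T)^{2d+10}\,T^{-2/\kappa}.$$
*For the models of $\Sigma_{p+1}$ without jumps, the same bounds hold with $\kappa_0$ in place of $\kappa$. We have $\kappa>\kappa_0$ if and only if*
$$(\alpha-1)(r+p-1)>p+1 .\tag{4}$$
*If (4) holds and the maximizer in (3) is unique, then $\mathcal R_T(\Sigma_{p+1})\asymp T^{-2/\kappa}$.*

To see (4), put $n_\alpha=(p+1)(2-\alpha)/(\alpha-1)$. The function $\Gamma$ is concave and piecewise linear. It equals $\kappa_0$ at $1/(p+1)$, where its right slope is $(r-2)_+-n_\alpha$. This slope is positive exactly under (4).

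Under (4), the maximizer is unique if $\beta$ is isotropic or if $n_\alpha$ is not an integer. Evaluating the maximum gives

$$\kappa=\frac\alpha{\alpha-1}+\sum_{i\ge3}\frac{\min\{1,(i-2-n_\alpha)_+\}}{\beta_i\vee(p+2-\alpha)} .$$

Compared with the exponent of [3], the constant $2$ becomes $\alpha/(\alpha-1)$, and the $2+n_\alpha$ roughest directions drop out instead of two. If $\beta_3\ge p+1$, then $\kappa$ is the exponent of [3].

### 4.2 Adaptive procedure

Estimate $M$ by

$$\hat M(\ell)=\ell+\frac1T\sum_{t\le T}\min(|\Delta X_t|^2,\ell|\Delta X_t|),$$

and let $\hat\tau_j^*$ be $\tau_j^*$ with $\hat M$ in place of $M$. The candidates $*$ are ${\rm ker}$, $0$, and the dyadic $\ell\in[1/T,1/\log T]$.

Cut $[0,T]$ into $2n$ equal intervals, with $n=\lceil\log^2T\rceil$, and keep every other one. Compute each candidate on each of these $n$ windows and take the median. For each $j$, let $\tilde\theta_j$ be the median for the candidate with the smallest $\hat\tau_j^*$, and let $\hat\tau_j$ be that smallest value. The estimator $\hat\mu_T$ is the projection onto $[0,\log T]$ of

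$$\sum_{j:\,\lambda\le T}\tilde\theta_j\,\mathbf 1\big\{|\tilde\theta_j|>2(\log T)^4\hat\tau_j\big\}.$$

It depends on $p$, but not on $q,\alpha,\beta,\mathcal L$ or $K$.

**Theorem 2.** *Let $\bar\kappa=\kappa$ if $q=p+1$. If $q=p$, let $\bar\kappa=\max(\kappa,\kappa')$, where*
$$\kappa'=\max\{2+S(s)-2ps:\ 1/(p+1)\le s\le1/p\}.$$
*Then*
$$\sup_{\Sigma_q}\mathbb E|\hat\mu_T-\mu(x_0)|^2\le C(\log T)^{2d+10}\,T^{-2/\bar\kappa}.$$

### 4.3 Lower bounds

The loss caused by the jumps does not require an unknown diffusion matrix or an unknown $F$.

**Theorem 3.** *If $K$ is large enough, then $\mathcal R_T(\Sigma)\ge C^{-1}T^{-2/\kappa}$ for each of the following subsets $\Sigma$ of $\Sigma_{p+1}$.*

*(i) The equations (1) with $a=I$ and finite jump activity.*

*(ii) The models with $a=\gamma=I$ and one fixed $F$, so that only $b$ and $k$ are unknown. Here $F$ is any density that satisfies A3 with $k\equiv1$ for some constant, and for which $\liminf_{z\to0}|z|^{d+\alpha}F(z)>0$. The constants may depend on $F$.*

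*In addition, $\mathcal R_T(\Sigma_p)\ge C^{-1}T^{-2/S(1/p)}$.*

Part (ii) covers tempered stable noise. In part (i) the two hypotheses share the same $F$, but this $F$ depends on $T$. We make no claim about the rate when $F$ is fixed and $k\equiv1$.

**Theorem 4.** *Let $\kappa_{\rm ker}=2+S(1/\nu)$ and let $K$ be large enough. For every bounded measurable function $f$, which may depend on $T$,*
$$\sup_{\Sigma_q}\mathbb E\Big|\frac1T\int_0^Tf(X_t)dt-\mu(x_0)\Big|^2\ge C^{-1}T^{-2/\kappa_{\rm ker}}.$$

A sum of the $\hat\theta_j^{\rm ker}$ attains this bound up to logarithms, by (11) and (12) below. For $q=p+1$, formula (3) shows that $\kappa_{\rm ker}>\kappa$ exactly when $\alpha>1$ and $r\ge3$.

**Corollary 1.** *Let $q=p$ and let $K$ be large enough. Suppose that $r\le2p(p+1)+2$ or that $\beta_d\le p$. Then, up to logarithms, $\mathcal R_T(\Sigma_p)$ equals $T^{-2/\max(\kappa,S(1/p))}$, and $\hat\mu_T$ attains it.*

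*Proof.* In the first case, for $1/(p+1)\le s\le1/p$,
$$S(s)-S\Big(\frac1{p+1}\Big)\le2p(p+1)\Big(s-\frac1{p+1}\Big)\le2ps,$$
so $\kappa'\le\kappa_0$. In the second case $S$ is linear on $[0,1/p]$, so $\kappa'\le\max(\kappa_0,S(1/p))$. Apply Theorems 2 and 3. ∎

For $q=p$ outside these two cases, our upper and lower exponents may differ.

By Lemma 4, the Hölder condition is automatic when all $\beta_i=1/2$ and $\mathcal L$ is large. Taking $p=1$ then gives the table and formula (2).

## 5 Proof of the convergence rates

### 5.1 The adjoint of the jump operator

Let $z_0=1/(2K)$. For $|z|\le z_0$ and $t\in[0,1]$, the map $\pi(x)=x+t\gamma(x)z$ is a bi-Lipschitz bijection with $\|\pi^{-1}-{\rm id}\|_{C^p}\le C|z|$. Put

$$\Pi_{t,z}f=(f\circ\pi^{-1})\det D\pi^{-1},\qquad\text{so that}\qquad\int f\,(g\circ\pi)=\int(\Pi_{t,z}f)\,g .$$

The determinant differs from $1$ by $O(|z|)$ in $C^{p-1}$. Also $\|g\circ\pi-g\|_2\le C|z|\|\nabla g\|_2$, by integration in $t$. Hence Lemma 4 gives, for $\|w\|_{C^p}\le1$,

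$$\|(\Pi_{t,z}-I)(\mu w)\|_{C^{p-1}}\le C|z|\,l(z),\qquad\|(\Pi_{t,z}-I)(g\mu w)\|_2\le C|z|\,l(z)\|g\|_{H^1}.\tag{5}$$

Here $l(z)=\log(1/|z|)$, and we may take $l=1$ if $q=p+1$.

Split $F=F_0+F_1$ with $F_0=\chi_{z_0}F$. The contribution of $F_1$ to $\mu(\mathcal Af)$ is $\int fH$, where

$$H=H^{\rm in}-\mu\int kF_1\,dz+\operatorname{div}\Big(\mu\int\gamma z\,kF_1\,dz\Big),$$

$$H^{\rm in}(y)=\int\mu(x)\,(kF_1)\big(x,\gamma(x)^{-1}(y-x)\big)\frac{dx}{|\det\gamma(x)|}.$$

By A3, $\|H^{\rm in}\|_{C^{p-1}}\le C$.

Let $\ell\le\ell_0$. The function $x\mapsto\chi_\ell(\gamma(x)z)$ equals $1$ if $|z|\le\ell/(2K)$ and $0$ if $|z|\ge K\ell$. Its $C^p$ norm is therefore bounded uniformly in $z$ and $\ell$. Since $Rf(x,y)=\int_0^1y\cdot(\nabla f(x+ty)-\nabla f(x))dt$, the jumps weighted by $\chi_\ell$ contribute $-\int G_\ell\cdot\nabla f$ to $\mu(\mathcal Af)$, where

$$G_\ell=\int\!\!\int_0^1(I-\Pi_{t,z})\big(\mu k\chi_\ell(\gamma z)\gamma z\big)\,dt\,F(z)dz .$$

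All the other jumps contribute $\int fH_\ell$. With $n_z=\mu k(1-\chi_\ell(\gamma z))$, we have

$$H_\ell=H+\int\big[(\Pi_{1,z}-I)n_z+\operatorname{div}(n_z\gamma z)\big]F_0(z)dz .$$

### 5.2 Proof of Proposition 1

Let $L=(\log T)^2$ for part (a) and $L=1$ for part (b).

**Step 1: size estimates.** We have $l(z)\le CL$ for $|z|\ge\delta/(2K)$, and $\int_{|z|\le K\delta}|z|^2l(z)F\le CT^{-2}$. Also

$$\int_{|z|\le K\ell}|z|^2F\le CM(\ell),\qquad1+\int_{|z|\ge\ell/(2K)}|z|F\le C\frac{M(\ell)}\ell .$$

So (5) yields

$$|\partial G_\ell|\le C(LM(\ell)+T^{-2}),\qquad|\partial G_\delta|\le CT^{-2},\qquad|\partial H_\ell|\le C(L+|D^p\mu|)\frac{M(\ell)}\ell .\tag{6}$$

Put $\Phi(x)=\prod_i\lambda_i(1+\lambda_i|x_i|)^{-2}$. Then $|\psi_j|\le C\Phi$, $\|\Phi\|_1\le C$ and $\|\Phi\|_2^2\le CN_j$. When $\lambda\ge2$, we have $|\xi|\asymp|\xi_e|\asymp\lambda$ on the support of $\hat\psi_j$, and each derivative in $\xi_i$ of the Fourier transform of $u^A$ costs at most $C/\lambda_i$. Hence $D^nu^A$ and its derivatives in $A$ are $O(\lambda^{n-p-1}\Phi)$, and

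$$|D^nU|\le C\lambda^{n-p-1}\Phi,\qquad0\le n\le p .\tag{7}$$

We shall also use

$$\int|D^p\mu|\,\Phi\le CL,\qquad\|\Phi\|_{H^{-1}}^2\le CN_j'\log(2\lambda).\tag{8}$$

The first bound follows from Lemma 4, because $\Phi$ varies by a bounded factor on cubes of side $1/(2\lambda)$. For the second, keep in $1+|\xi|^2$ only the two coordinates with the largest $\lambda_i$. The other coordinates contribute $CN_j'$ by Plancherel. The remaining planar integral is at most $C\log(2\lambda)$ on the disc of radius $\lambda$, and at most $C$ outside it.

If $|f|\le\Phi$, then $\|f\|_{H^{-1}}\le\|\Phi\|_{H^{-1}}$. So Lemma 3 gives the claim on $\hat\theta_j^{\rm ker}$ in (a), and also

$$\operatorname{Var}\hat\theta_j^0\le C\lambda^{-2p}\log(2\lambda)\,N_j'/T .$$

In case (b), $\zeta\mu$ is Lipschitz, so $\|\zeta\mu\psi_j\|_{H^{-1}}\le C\|\psi_j\|_{H^{-1}}\le CN_j^{1/2}/\lambda$. This gives the claim on $\hat\theta_j^{\rm ker}$ in (b).

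**Step 2: the main identity.** Let $m=\partial\mu$. We claim that

$$\tfrac12\int c\nabla m\cdot\nabla U=-\theta_j+O(L\lambda^{-p-1}).\tag{9}$$

The field $Y^A=A\nabla u^A-\nabla u^I$ is divergence-free, because $A:D^2u^A$ does not depend on $A$. Therefore $Y_i^A=\sum_l\partial_l\Omega_{il}^A$, where $\Omega_{il}^A=\Delta^{-1}(\partial_lY_i^A-\partial_iY_l^A)$. The matrix $\Omega^A$ is antisymmetric and obeys the same bounds as $u^A$. By the chain rule,

$$c\nabla U=\zeta\nabla u^I+\operatorname{div}\big(\zeta\,\Omega^{c(\cdot)}\big)+O(\lambda^{-p-1}\Phi).$$

By antisymmetry, the middle term integrates to zero against $\nabla m$. The last term is controlled by (8). For the first term,

$$\int\zeta\nabla m\cdot\nabla u^I=-\int\zeta m\,\Delta u^I+\int u^I\operatorname{div}(m\nabla\zeta),$$

and the last integral is $O(L\lambda^{-p-1})$. Finally, $2\theta_j=\int\partial(\zeta\mu)\Delta u^I$. The difference $\partial(\zeta\mu)-\zeta m$ vanishes if $p=1$, and otherwise involves at most $p-2$ derivatives of $\mu$. Moving the Laplacian onto it gives another $O(L\lambda^{-p-1})$. This proves (9).

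**Step 3: bias.** By the Leibniz rule,

$$\partial(c\nabla\mu+v\mu-2b\mu)=c\nabla m+\mu\,\partial v+B,$$

where $B$ is a sum of products of derivatives of $c$, $b$ and $\mu$ of order at most $p-1$. Thus $|\operatorname{div}B|\le C(1+|D^p\mu|)$. For $f\in C_c^\infty$, the equation $\mu(\mathcal Af^\sharp)=0$ reads

$$\tfrac12\int(c\nabla m+\mu\,\partial v)\cdot\nabla f+\int\partial G_\ell\cdot\nabla f=\int\big(\partial H_\ell+\tfrac12\operatorname{div}B\big)f .$$

It extends to $f=U$ by density in $H^1$. With (6)–(9) we obtain

$$\theta_j=\mathbb E\hat\theta_j^0+\int\partial G_\ell\cdot\nabla U+O\big(L\lambda^{-p-1}M(\ell)/\ell\big).\tag{10}$$

Compensating the jumps gives $\mathbb EZ_j^\ell=\int\partial(G_\ell-G_\delta)\cdot\nabla U$. The $G_\delta$ term is $O(T^{-2}\lambda^{-p})=O(\lambda^{-p-1})$. Hence the bias of $\hat\theta_j^\ell$ is $O(L\lambda^{-p-1}M(\ell)/\ell)$.

Taking $\ell=\min(1/\lambda,\ell_0)$ in (10) and using (6), the bias of $\hat\theta_j^0$ is $O(L\lambda^{-p}M(1/\lambda))$.

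In case (b), $\mu\,\partial v$ is Lipschitz, so integration by parts gives $\mathbb E\hat\theta_j^0=O(\lambda^{-p-1})$. Thus $Z_j^\ell$ alone has the stated bias.

**Step 4: variance of $Z_j^\ell$.** Write $-Z_j^\ell$ as a compensated sum of jumps plus $T^{-1}\int_0^Tf(X_t)dt$, where

$$f(x)=\int(\chi_\ell-\chi_\delta)(\gamma z)\,RU^\sharp(x,\gamma z)\,kF\,dz .$$

Since $\pi$ is bi-Lipschitz, $\|RU^\sharp(\cdot,\gamma z)\|_2\le C|z|\|\nabla U^\sharp\|_2$. So the compensated sum has variance at most $CT^{-1}M(\ell)\|\nabla U^\sharp\|_2^2$.

For $g\in H^1$, the computation that defines $G_\ell$, applied to $g\mu$, and the second bound in (5) give

$$\Big|\int f\mu g\Big|\le CL\,M(\ell)\,\|\nabla U^\sharp\|_2\|g\|_{H^1}.$$

We have $M(\ell)\le C$, and $\|\nabla U^\sharp\|_2^2\le CN_j/\lambda^2$ by (7). Lemma 3 then yields $\operatorname{Var}Z_j^\ell\le CL^2M(\ell)\sigma_j^2$. Since $\sigma_j\le\tau_j^{\rm ker}$, the proof is complete. ∎

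### 5.3 Approximation error

Put $s_i=1/(\beta_i\vee\nu)$. Convolve $\zeta\mu$ with $\varphi_n$ in the $i$-th variable. The result is $O(2^{-n\beta_i})$ by Taylor's formula. It is also $O(2^{-n\nu})$ by Lemma 4, whose bound is preserved under multiplication by $\zeta$. Convolving in the other variables, and telescoping one coordinate at a time, gives

$$|\theta_j|\le C\min_i\lambda_i^{-1/s_i},\qquad\Big|\mu(0)-\sum_{j\le J}\theta_j\Big|\le C\sum_i2^{-J_i/s_i}.\tag{11}$$

If $\alpha=1$, these bounds carry the extra factors $1+j_i$ and $1+J_i$.

For $\epsilon<1$, let $\mathcal W_\epsilon=\{j:\lambda_i\le\epsilon^{-s_i}\text{ for all }i\}$. For $j\in\mathcal W_\epsilon$, define $s$ by $\lambda=\epsilon^{-s}$. Then

$$0\le s\le1/\nu,\qquad N_j'\le\epsilon^{-S(s)}.\tag{12}$$

### 5.4 Proof of Theorem 1

The two-sided bounds follow from Theorems 2 and 3. For models without jumps, use Theorem 2 with $\alpha\le1$, and Section 7.2 with $F=0$. It remains to remove the logarithm when (4) holds and the maximizer $s^*$ is unique.

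Let $\epsilon=T^{-1/\kappa}$ and $t=2-2/\alpha\in(0,1)$. For $j\in\mathcal W_\epsilon$, put $\ell_j=(\lambda^{-p-1}/\sigma_j)^{2/\alpha}$. This is at least a fixed negative power of $T$, so it exceeds $\delta$. Estimate $\theta_j$ by $Z_j^{\ell_j}$ if $\ell_j\le\ell_0$, and by $\hat\theta_j^{\rm ker}$ otherwise. In both cases, Proposition 1(b) bounds the error by $C\sigma_j^t\lambda^{-(p+1)(1-t)}$.

Fix $\lambda=\epsilon^{-s}$. The sum of $N_j^{t/2}$ over the corresponding $j\in\mathcal W_\epsilon$ is geometric in each coordinate, so it is at most $C(\lambda^2\epsilon^{-S(s)})^{t/2}$. Since $2(1-t)/t=(2-\alpha)/(\alpha-1)$, these indices contribute at most

$$C\epsilon^{\frac t2(\kappa-S(s))+(p+1)(1-t)s}=C\epsilon\cdot\epsilon^{\frac t2(\kappa-\Gamma(s))}.$$

The function $\Gamma$ is concave and piecewise linear, and $s^*>1/(p+1)$. Hence $\kappa-\Gamma(s)\ge|s-s^*|/C$ on all of $[0,1/\nu]$. The sum over dyadic $\lambda$ is therefore $O(\epsilon)$. By (11), the approximation error is $O(\epsilon)$ as well. ∎

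## 6 Proof of the adaptive result

**A good event.** The compensator of the sum in $\hat M(\ell)$, divided by $T$, lies between two constant multiples of $M(\ell)-\ell$, by A1. The martingale part has variance at most $C\ell^2/T$. By Chebyshev's inequality, outside an event of probability $C(\log T)/T$, we have $\hat M(\ell)\asymp M(\ell)$ for all dyadic $\ell\in[1/T,1]$.

By Lemma 2, the joint law of the $n$ windows is within $Cne^{-T/(Cn)}$ of the product law in total variation. On one window, Proposition 1(a) bounds the root mean squared error of a candidate by $C(\log T)^3\tau_j^*$. Twice this bound is exceeded with probability at most $1/4$. Under independence, Hoeffding's inequality shows that the median exceeds it with probability at most $e^{-n/8}$. The number of candidates is polylogarithmic.

So, with probability at least $1-C(\log T)/T$, for all $j$,

$$|\tilde\theta_j-\theta_j|\le(\log T)^4\hat\tau_j,\qquad\hat\tau_j\le C\min_*\tau_j^* .$$

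On this event, the thresholded estimate of $\theta_j$ has error at most $\min\{|\theta_j|,3(\log T)^4\hat\tau_j\}$.

**The error of each term.** Let $\epsilon=T^{-1/\bar\kappa}$. If $j\notin\mathcal W_\epsilon$, then $|\theta_j|\le C\epsilon\log T$ by (11). If $j\in\mathcal W_\epsilon$, we show that some candidate has $\tau_j^*\le C\epsilon\log T$. By (12), $(\tau_j^{\rm ker})^2\le\epsilon^{\bar\kappa-S(s)}$.

- If $s\le1/(p+1)$, then $\tau_j^{\rm ker}\le\epsilon$, because $\bar\kappa\ge\kappa_0$.

- Suppose $\alpha>1$ and $1/(p+1)<s\le1/(p+2-\alpha)$. Put $\ell_*=\epsilon^{((p+1)s-1)/(\alpha-1)}\in[1/\lambda,1]$, so that $\lambda^{-p-1}\ell_*^{1-\alpha}=\epsilon$. Choose a candidate $\ell\asymp\ell_*/\log T$. The first term of $\tau_j^\ell$ is at most $C\epsilon\log T$. Since $\lambda^{-2p}\le\ell_*^{2-\alpha}$, the square of the second is at most $C\ell_*^{2-\alpha}\epsilon^{\bar\kappa-S(s)}=C\epsilon^{2+\bar\kappa-\Gamma(s)}\le C\epsilon^2$.

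- Larger values of $s$ occur only if $q=p$. For them, $\lambda^{-p}M(1/\lambda)\le C\epsilon\log T$. Also $\lambda^{-p}\tau_j^{\rm ker}\le\epsilon$, because $\bar\kappa\ge\kappa'$. So $\tau_j^0\le C\epsilon\log T$.

There are $O(\log^dT)$ indices $j$. By (11), truncation at $\lambda\le T$ costs $O(T^{-1}\log T)$. The error on the good event is thus at most $C(\log T)^{d+5}\epsilon$. The complement adds $C(\log T)^3/T$ to the risk, and $\bar\kappa\ge2$. This proves Theorem 2. ∎

## 7 Proof of the lower bounds

We use the method of two hypotheses [20, Chapter 2]. If two models have invariant densities $\mu_0,\mu_1$, and their laws $\mathbb P_0,\mathbb P_1$ on $[0,T]$ are at total variation distance at most $1/2$, then the minimax risk is at least $|\mu_1(x_0)-\mu_0(x_0)|^2/16$. By Pinsker's inequality, it suffices that ${\rm KL}(\mathbb P_1|\mathbb P_0)\le1/2$.

A probability density $\mu$ with $\mu(\mathcal Af)=0$ for all $f\in C^{5/2}$ is invariant. Indeed, by the last part of Lemma 2, it is invariant for every resolvent.

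### 7.1 The reference model and the bump

Take $a=\gamma=I$, $k\equiv1$, and any $F$ satisfying A3 with a constant $K_1$. Put

$$G[f](x)=\int\!\!\int_0^1z\,\big(f(x)-f(x-tz)\big)\,dt\,F(z)dz,\qquad J[f]=\tfrac12\nabla f+G[f].$$

For a smooth density $\mu$ with integrable derivatives,

$$\mu(\mathcal Af)=\int(b\mu-J[\mu])\cdot\nabla f .\tag{13}$$

Let $\langle x\rangle=\sqrt{1+|x|^2}$ and $\mu_0\propto e^{-\eta\langle x\rangle}$. Choose $\eta\le1/(2K_1)$ so small that $\mu_0\in\mathcal H_d(\beta,\mathcal L/2)$. Set $b_0=J[\mu_0]/\mu_0$.

We use the norms $\|f\|_*=\|f/\mu_0\|_\infty$ and $\|f\|_{2,*}=\|f/\sqrt{\mu_0}\|_2$. Translation by $y$ multiplies either norm by at most $e^{\eta|y|}$. Hence, in either norm,

$$\|D^nJ[f]\|\le C\|D^{n+1}f\| .\tag{14}$$

In particular, $b_0$ has bounded derivatives of every order. To check A2, put $y=x/\langle x\rangle$. Then

$$y\cdot b_0(x)=-\frac\eta2|y|^2+\int\!\!\int_0^1(y\cdot z)\big(1-e^{\eta(\langle x\rangle-\langle x-tz\rangle)}\big)dt\,F(z)dz .$$

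The exponent differs from $\eta t\,y\cdot z$ by at most $C|z|^2/\langle x\rangle$. With that exponent the integrand is nonpositive. So $y\cdot b_0\le-\eta|y|^2/2+C/\langle x\rangle$.

For $K$ large, this model therefore lies in the class, uniformly in $F$. Conditions A1 and A2 survive small perturbations of the coefficients.

Let $\varphi\in C_c^\infty(-1,1)$ with $\varphi(0)=1$ and $\int\varphi=0$. For $0<s\le1/\beta_3$ and small $\epsilon,\iota>0$, put

$$h_i=\epsilon^{\min(s,1/\beta_i)},\qquad g_0(x)=\iota\epsilon\prod_i\varphi\Big(\frac{x_i-x_{0,i}}{h_i}\Big).$$

The smallest bandwidth is $h=\epsilon^s=h_1=h_2=h_3$. The Hölder constants of $g_0$ are $O(\iota)$, and

$$\|D^ng_0\|_*\le C\iota\epsilon h^{-n},\qquad\|g_0\|_{H^1}^2\le C\iota^2\epsilon^2h^{-2}\prod_ih_i=C\iota^2\epsilon^{2+S(s)}.\tag{15}$$

The constant $\iota$ is always fixed last.

### 7.2 Perturbing the drift

Let $s=\min(1/(p+1),1/\beta_3)$, $g=g_0$, $\mu_1=\mu_0+g$ and $b_1=J[\mu_1]/\mu_1$. Then $b_1-b_0=(J[g]-b_0g)/\mu_1$. By (14) and (15), its $C^p$ norm is at most $C\iota\epsilon h^{-p-1}\le C\iota$. So the new model is in the class, and its invariant density is $\mu_1$ by (13). Girsanov's theorem gives

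$${\rm KL}(\mathbb P_1|\mathbb P_0)\le\|g\|_{2,*}^2+\frac T2\int|b_1-b_0|^2\mu_1\le CT\big(\|g\|_{2,*}^2+\|\nabla g\|_{2,*}^2\big).\tag{16}$$

This is at most $C\iota^2T\epsilon^{\kappa_0}$. Taking $\epsilon=T^{-1/\kappa_0}$ gives the lower bound $T^{-2/\kappa_0}$ for any fixed $F$. This proves (i) and (ii) when $\kappa=\kappa_0$.

### 7.3 Perturbing the jumps

Let $\alpha>1$ and $1/(p+1)<s\le\min\{1/(p+2-\alpha),1/\beta_3\}$. For a large constant $A_0$, put

$$\ell=A_0\,\epsilon^{((p+1)s-1)/(\alpha-1)},\qquad\Lambda=\ell^{-\alpha}.$$

For small $\epsilon$ we have $A_0h\le\ell\le1$ and $\Lambda\ell\asymp\epsilon h^{-p-1}$. We keep $a=I$ and modify the jumps through a small vector field $\vartheta$.

*Case (i).* Let $Z\sim\mathcal N(e_1,I)$, and let $F$ be $\Lambda$ times the density of $\ell Z$. It satisfies A3 with a constant independent of $\ell$. Set
$$\gamma_1(x)z=z+z_1\vartheta(x).$$
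Let $\rho_\vartheta$ be the density of the signed measure $E\mapsto\int_0^1\mathbb E[Z_1\mathbf 1_E(Z+tZ_1\vartheta)]dt$, and let $\rho=\rho_0$.

*Case (ii).* Choose $\rho\in C_c^\infty(\{1/2<|z|<1\})$ with $\int\rho=1$, and put $\rho_\vartheta=\rho$. Set
$$k_1(x,z)=1-\frac{\Lambda\ell^{-d}\,\vartheta(x)\cdot\nabla\rho(z/\ell)}{F(z)} .$$
The lower bound on $F$ gives $|D_x^n(k_1-1)|\le C|D^n\vartheta|$, and $k_1F$ satisfies A3.

In both cases $\int\rho=1$, and $|D^n(\rho_\vartheta-\rho)(z)|\le C|\vartheta|e^{-|z|^2/4}$ for small $\vartheta$ and $n\le p$. In both cases the jump part of the generator changes by

$$\Lambda\ell\,\vartheta(x)\cdot\Big(\int\nabla f(x+\ell z)\rho_{\vartheta(x)}(z)dz-\nabla f(x)\Big).\tag{17}$$

This follows from the fundamental theorem of calculus in (i), and from integration by parts in (ii).

**Solving the stationary equation.** Write $Pf(x)=\int f(x-\ell z)\rho(z)dz$, and define

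$$g=g_0-Pg_0,\qquad\mu_1=\mu_0+g,\qquad\vartheta=-\frac{J[g_0]}{\Lambda\ell\,\mu_1},$$

$$Q(y)=\int J[g_0](x)\,\ell^{-d}(\rho_{\vartheta(x)}-\rho)\Big(\frac{y-x}\ell\Big)dx,\qquad b_1=\frac{b_0\mu_0+Q}{\mu_1}.$$

The operators $P$ and $J$ commute. So the integral of (17) against $\mu_1$ equals $\int(J[g]-Q)\cdot\nabla f$. By (13), the new generator $\mathcal A_1$ satisfies

$$\mu_1(\mathcal A_1f)=\int\big(b_1\mu_1-J[\mu_1]+J[g]-Q\big)\cdot\nabla f=0 .$$

**Membership in the class.** The operator $P$ is bounded in both weighted norms and preserves Hölder bounds up to a constant. So $g$ has integral zero, has Hölder constants $O(\iota)$, and satisfies (15), with the second bound also in the weighted norm. Hence $\mu_1$ is a density in $\mathcal H_d(\beta,\mathcal L)$. Since $\epsilon h^{-p}\le1$, the ratio $\mu_1/\mu_0$ is within $C\iota$ of $1$ in $C^p$.

By (14) and (15), for $n\le p$,

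$$|D^n\vartheta|\le\frac{C\iota\epsilon h^{-n-1}}{\Lambda\ell}\le C\iota h^{p-n},\qquad\|D^nQ\|_*\le C\iota^2\Lambda\ell^{1-n}h^{2p}\le C\iota^2\ell^{p+1-\alpha}.$$

Thus $\vartheta$ and $b_1-b_0=(Q-b_0g)/\mu_1$ have $C^p$ norm $O(\iota)$. The new model is in the class, and its invariant density is $\mu_1$.

**Separation.** The function $g_0$ is supported in a slab of width $2h$. So $|Pg_0|\le C\iota\epsilon h/\ell\le C\iota\epsilon/A_0$, with $C$ independent of $A_0$. Fix $A_0$ so that $g(x_0)\ge\iota\epsilon/2$.

**Information.** At a point $x$, the relative entropy per unit time between the two jump kernels is at most $C\Lambda|\vartheta(x)|^2$. In (i) it is $\Lambda$ times the divergence between two Gaussian laws. In (ii) it is at most $\int(k_1-1)^2F$. In both cases the compensators differ by $\Lambda\ell\vartheta$. Girsanov's theorem for semimartingales [13, Chapter III] gives

$${\rm KL}(\mathbb P_1|\mathbb P_0)\le\|g\|_{2,*}^2+CT\int\big(|b_1-b_0-\Lambda\ell\vartheta|^2+\Lambda|\vartheta|^2\big)\mu_1 .$$

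The $\|\cdot\|_{2,*}$ norms of $g$, $Q$ and $\Lambda\ell\vartheta\mu_1$ are all at most $C\|g_0\|_{H^1}$. Since $(\Lambda\ell^2)^{-1}=\ell^{\alpha-2}\ge1$,

$${\rm KL}(\mathbb P_1|\mathbb P_0)\le CT\ell^{\alpha-2}\|g_0\|_{H^1}^2\le C\iota^2T\epsilon^{\Gamma(s)}.$$

If $\kappa>\kappa_0$, any maximizer in (3) lies in the range of $s$ considered here, because $\Gamma$ decreases beyond $1/\beta_3$. Taking this $s$ and $\epsilon=T^{-1/\kappa}$ proves (i) and (ii).

### 7.4 Perturbing the diffusion coefficient

Let $q=p$, $F=0$, $s=\min(1/p,1/\beta_3)$, $g=g_0$ and $\mu_1=\mu_0+g$. Multiply the reference generator by $\mu_0/\mu_1$. Since $\epsilon h^{-p}\le1$, the new model is in $\Sigma_p$, and its invariant density is $\mu_1$.

The two generators agree outside the box $E=\prod_i[x_{0,i}-h_i,x_{0,i}+h_i]$. So the total variation distance is at most $\|g\|_1+\mathbb P_0(X\text{ hits }E\text{ by time }T)$. After hitting $E$, the process stays in the doubled box for a time $h^2$ with probability at least $1/C$. Comparing with the expected occupation time of the doubled box on $[0,T+1]$ gives

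$$\mathbb P_0(X\text{ hits }E\text{ by time }T)\le CTh^{-2}\prod_ih_i=CT\epsilon^{S(1/p)}.$$

Take $\epsilon=(\iota/T)^{1/S(1/p)}$. This completes the proof of Theorem 3. ∎

### 7.5 Proof of Theorem 4

Let $s=\min(1/\nu,1/\beta_3)$ and $\epsilon=T^{-1/\kappa_{\rm ker}}$. One of the three constructions applies to this $s$. It gives two models in $\Sigma_q$ with densities $\mu_0$ and $\mu_0+g$, where $g(x_0)\ge\iota\epsilon/2$.

Let $Y=T^{-1}\int_0^Tf(X_t)dt$. If its risk exceeds $g(x_0)^2/16$ in either model, we are done. Otherwise, comparing the two biases gives $|\int fg|\ge g(x_0)/2$.

For small $t$, let $\mathbb P^t$ be the law of the model with density $\mu_0+tg$ obtained by changing only the drift, as in Section 7.2. By (15) and (16), ${\rm KL}(\mathbb P^t|\mathbb P^0)\le Ct^2\iota^2$. The squared Hellinger distance is at most the divergence, so the Cauchy–Schwarz inequality gives

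$$t^2\Big(\int fg\Big)^2=(\mathbb E^tY-\mathbb E^0Y)^2\le Ct^2\iota^2\,(\mathbb E^t+\mathbb E^0)(Y-\mathbb E^0Y)^2 .$$

Since $Y$ is bounded, letting $t\to0$ yields $\operatorname{Var}^0Y\ge\epsilon^2/C$. ∎

## Appendix

### A.1 Proof of Lemma 2

**Resolvent.** Let $\mathcal J$ be the jump part of $\mathcal A$. Treat the small jumps by Taylor's formula and the others term by term. For every $\varepsilon>0$ this gives

$$\|\mathcal Jg\|_{C^{1/2}}\le\varepsilon\|g\|_{C^{5/2}}+C_\varepsilon\|g\|_{C^{3/2}}.$$

The Schauder estimate on $\mathbb R^d$ [15, Chapter 4], interpolation and the maximum principle give an a priori bound for $\varrho-\mathcal A+t\mathcal J$, uniform in $t\in[0,1]$. At $t=1$ this is a differential operator, which is onto [15]. The method of continuity gives surjectivity at $t=0$.

**Transition density.** We use Theorems 1.1 and 1.3 of [7]. They concern generators with a uniformly elliptic diffusion matrix that is uniformly Hölder in space, a bounded drift, and a nonnegative jump density bounded by $C|y|^{-d-\alpha'}$, where we take $\alpha'\in(1,2)$. The coefficients may depend measurably on time. For time lags $t\le2$, and uniformly in the starting time, the transition density lies between

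$$C^{-1}t^{-d/2}e^{-C|x-y|^2/t}\qquad\text{and}\qquad Ct^{-d/2}e^{-|x-y|^2/(Ct)}+\frac{Ct}{(\sqrt t+|x-y|)^{d+\alpha'}}.$$

This applies, with $\alpha'=\max(\alpha,3/2)$, to the density $p_t^0$ of our process with the jumps $|z|>1$ removed. The constant is uniform over our class, because any sequence of models can be placed on consecutive time intervals to form one time-dependent generator.

The removed jumps occur at a bounded rate, and their landing intensity has a bounded density. Considering the event that none occurs gives $p_1\ge e^{-C}p_1^0$. Decomposing at the last one gives

$$p_1(x,y)\le p_1^0(x,y)+C\int_0^1\!\!\int p_t^0(w,y)\,dw\,dt\le C .$$

**Mixing.** For $V=e^{\eta\langle x\rangle}$ with small $\eta$, A1–A3 give

$$\mathcal AV\le\Big(-\frac\eta{2K}+C\eta^2+\frac C{\langle x\rangle}\Big)V\le-\frac V{C'}+C' .$$

The lower bound on $p_1$ is a uniform minorization on every ball. Harris' theorem, in the quantitative form of [11], gives a unique invariant law with $\mu(V)\le C$ and $\|P_t(x,\cdot)-\mu\|_{TV}\le CV(x)e^{-t/C}$. This proves the mixing bound. The bounds on $\mu$ follow from $\mu(y)=\int\mu(dx)p_1(x,y)$. ∎

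### A.2 Proof of Lemma 1

The continuous part of the quadratic variation is $\int_0^tc(X_s)ds$. It is obtained almost surely from dyadic sums, and its right derivative is $c(X_t)$.

Suppose that $f$ is Lipschitz and that $f(X)$ is known. Fix $t>0$, and let $B_n$ be the matrix with rows $\sqrt n(X_{t-i/n}-X_{t-})$, $1\le i\le d$. The drift and the jumps are negligible at this scale. So $B_n$ converges in law to a conditionally Gaussian matrix that is almost surely invertible. Therefore $\Xi=\liminf(|B_n|+|B_n^{-1}|)$ is almost surely finite.

Since $X_{t-}$ has a density, $f$ is almost surely differentiable there. Along the indices with $|B_n|+|B_n^{-1}|\le\Xi+1$,

$$B_n^{-1}\big(\sqrt n\,[f(X_{t-i/n})-f(X_{t-})]\big)_{i\le d}\longrightarrow\nabla f(X_{t-}).$$

This defines a predictable functional of the path that equals $\nabla f(X_{t-})$ for almost every $t$. The equality also holds at all jump times, because the compensator of the jumps is absolutely continuous in time. If $\nabla f$ is continuous, one-sided time averages recover it at every $t$. Apply this successively to $c,Dc,\dots,D^{p-1}c$. ∎

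### A.3 Proof of Lemma 3

Let $\Theta=\|f\mu\|_{H^{-1}}$. Since $\chi_6=1$ on the support of $f$, we have $|\mu(f)|\le C\Theta$. Put $f_0=f-\mu(f)\chi_6/\mu(\chi_6)$. By mixing, the time average of the subtracted function has variance at most $C\Theta^2/T$.

For $g\in C^{5/2}$, put $\mathcal E(g)=-\mu(g\mathcal Ag)\ge\frac12\mu(c\nabla g\cdot\nabla g)$. Since $\mu(f_0)=0$, we may subtract from $g$ its mean over $\{|x|\le6\}$. Poincaré's inequality on that ball and the lower bound on $\mu$ then give

$$|\mu(f_0g)|\le C\Theta\,\mathcal E(g)^{1/2}.$$

Take $f_n\in C^{1/2}$ converging to $f_0$ in $L^2(\mu)$, and solve $(T^{-1}-\mathcal A)g_n=f_n$. Multiplying by $g_n$ and integrating gives $T^{-1}\mu(g_n^2)+\mathcal E(g_n)\le C\Theta^2+o(1)$. Now

$$\int_0^Tf_n(X_t)dt=\frac1T\int_0^Tg_n(X_t)dt+g_n(X_0)-g_n(X_T)+\mathcal M_T,$$

where the martingale satisfies $\mathbb E\mathcal M_T^2=2T\mathcal E(g_n)$. Each term has second moment at most $CT\Theta^2+o(1)$. Let $n\to\infty$. ∎

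### A.4 Proof of Lemma 4

We use the definitions of Section 5.1, but not yet (5). Suppose that $\|\mu\|_{C^\theta}\le C$ for some $\theta\in[0,p]$. This holds for $\theta=0$ by Lemma 2.

Fix $x$ and write $\Delta_\lambda\mu(x)=\mu(\psi)$. Solve $\frac12c(x):D^2u=\psi$. Then $u=\lambda^{d-2}\tilde u(\lambda(\cdot-x))$, where $\tilde u$ ranges over a bounded set of Schwartz functions whose moments all vanish. Subtracting Taylor polynomials gives

$$\Big|\int fD^nu\Big|\le C\lambda^{n-2-\theta}\|f\|_{C^\theta},\qquad\Big|\int(\Pi_{t,z}f)D^nu\Big|\le C\lambda^{n-2-\theta}(1+\lambda|z|)\|f\|_{C^\theta}.\tag{18}$$

For the second bound, note that $f\circ\pi^{-1}\in C^\theta$ and that $\Pi_{t,z}f-f\circ\pi^{-1}$ is $O(|z|)$ in $C^{\min(\theta,p-1)}$.

Stationarity gives

$$\mu(\psi)=\tfrac12\int\mu\,(c(x)-c):D^2u-\mu(b\cdot\nabla u)-\mu(\mathcal Ju).$$

The function $\mu\,(c(x)-c)$ is approximated at $x$ by a polynomial to order $\min(\theta+1,q)$. So the first term is $O(\lambda^{-\theta-1}+\lambda^{-q})$. By (18) and the formula for $H$, the drift and $F_1$ contribute $O(\lambda^{-\theta-1})$.

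It remains to bound $\int\mu k\,Ru(\cdot,\gamma z)$ for $|z|\le z_0$. If $|z|\le1/\lambda$, write $Ru$ as a second-order Taylor integral, and (18) gives $C|z|^2\lambda^{-\theta}$. If $|z|>1/\lambda$, apply (18) to the three terms of $Ru$ separately, which gives $C|z|\lambda^{-1-\theta}$. Altogether,

$$\|\Delta_\lambda\mu\|_\infty\le C\big(\lambda^{-q}+\lambda^{-\theta}M(1/\lambda)\big).$$

Since $M(\ell)\le C\ell^{\min(2-\alpha,1/2)}$, each application raises $\theta$ by a fixed amount. If $q=p$, finitely many steps give the bound $C\lambda^{-p}$. If $q=p+1$, they give $\mu\in C^p$, and one more step with $\theta=p$ gives the stated bound. The modulus of continuity follows by summing over dyadic $\lambda$. So (5) is now available.

For the last assertion, let $m$ be any derivative of $\mu$ of order $p-1$. Differentiate the stationary equation, writing its jump part as $\operatorname{div}G_{\ell_0}+H_{\ell_0}$. By (5) and the Leibniz rule,

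$$D^2:(cm)=\operatorname{div}B_1+B_2$$

in the sense of distributions, with $B_1$ and $B_2$ bounded.

Let a subscript $\varepsilon$ denote convolution with a mollifier $\omega_\varepsilon$. The commutator

$$c\nabla m_\varepsilon-\operatorname{div}(cm)_\varepsilon=\int\big(c(\cdot)-c(y)\big)m(y)\nabla\omega_\varepsilon(\cdot-y)dy$$

is bounded uniformly in $\varepsilon$, because $c$ is Lipschitz. So $\operatorname{div}(c\nabla m_\varepsilon)$ is also a bounded function plus the divergence of a bounded field. Caccioppoli's inequality bounds the mean of $|\nabla m_\varepsilon|^2$ over a cube of side $t$ by $C+Ct^{-2}(\operatorname{osc}m_\varepsilon)^2$, where the oscillation is taken over the doubled cube. This is at most $C\log^2(1/t)$. Let $\varepsilon\to0$. ∎
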